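# Petz-Augustin Means of Mixed Orders: A Sharp Threshold for Uniqueness, Linear Convergence, and NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Petz-Augustin mean minimizes a weighted sum of Petz-Rényi divergences of a common order. We ask what happens when each state has its own order. For commuting states, this is the equilibrium problem of a Fisher market whose buyers have different elasticities, and it is convex for all orders. For general quantum states, there is a sharp threshold. If all orders are at most $2$, or if any two differ by at most $1$, then the mean is unique and, for fixed rational orders, the minimum value is computable in polynomial time. For every other finite set of orders, three pure qubit states can have two distinct means, and approximating the minimum value within some constant factor is NP-hard.

When the orders exceed $1$ and differ by at most $1$, the objective need not be convex, but it has only one critical point. In this regime, we extend the iteration of Chu, Tseng, and Li to mixed orders, with one convex program per step. The error after $k$ steps is at most $\rho^k\log d$, where $d$ is the dimension and $\rho\le\max\{3/4,\,1-1/\alpha_{\max}\}$.

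## 1 Introduction

Let $\mathcal D_d$ be the set of $d$-by-$d$ quantum states. Given $A_1,\dots,A_n\in\mathcal D_d$, positive weights $w[j]$ summing to one, and orders $\alpha_j\in(0,1)\cup(1,\infty)$, we call any solution of

$$Q_\star\in\arg\min_{Q\in\mathcal D_d}F(Q),\qquad F(Q):=\sum_{j=1}^n w[j]\,D_{\alpha_j}(A_j\|Q) \tag{1}$$

a *mixed-order Petz-Augustin mean*, and we write $F_\star$ for the minimum value. The Petz-Rényi divergence is

$$D_\alpha(A\|Q)=\frac{1}{\alpha-1}\log\operatorname{Tr}[A^\alpha Q^{1-\alpha}].$$

It is $+\infty$ if $\alpha>1$ and the support of $Q$ does not contain that of $A$. Throughout, $\sum_jA_j$ is positive definite, and $\alpha_{\min}$ and $\alpha_{\max}$ are the smallest and largest orders.

**Motivation.** Chu et al. (2025) give linearly convergent algorithms for two special cases of (1). In the first, the states are arbitrary and share an order $\alpha>1/2$. In the second, the orders are arbitrary numbers above $1$ and the states commute. The mean is then the vector of equilibrium prices of a Fisher market in which buyer $j$ has a constant elasticity of substitution (CES) utility with elasticity $\alpha_j$. For orders above $1$, both algorithms contract by the factor $1-1/\alpha_{\max}$.

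This suggests that non-commutativity and mixed orders could be handled together. We show that they can be handled together only within a precise range. Call a finite set $\mathcal S\subset(0,1)\cup(1,\infty)$ of orders *narrow* if

$$\max\mathcal S\le\max\{2,\ \min\mathcal S+1\}. \tag{2}$$

**Theorem 1.1.** *Fix a nonempty finite set $\mathcal S$ of orders, and consider the instances of (1) with all $\alpha_j\in\mathcal S$.*

1. *If $\mathcal S$ is narrow, then every instance has a unique mean. If the orders are also rational, then $F_\star$ can be computed to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*
2. *If $\mathcal S$ is not narrow, then some instance with three pure qubit states has at least two means. Moreover, there is a constant $\varepsilon_0>0$ such that approximating $F_\star$ within a factor $1+\varepsilon_0$ is NP-hard.*

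For example, the problem with orders $\{3,4\}$ is solvable in polynomial time, while the problem with orders $\{3,4.01\}$ is NP-hard.

**Our Contributions.**

- In Section 4, we prove that the objective has exactly one critical point when $1<\alpha_{\min}\le\alpha_{\max}\le\alpha_{\min}+1$. Appendix A proves uniqueness for the remaining narrow sets, for which the problem is convex.
- In Section 5, we give an iteration with a dimension-free linear rate in the regime of Section 4. We also give a closed-form iteration that contains both synchronous rules of Chu et al. as special cases. It converges linearly, but the ratio we prove for it depends on the instance. Appendix B proves the polynomial-time claim.
- In Section 6, we prove the second part of Theorem 1.1. The hardness persists for polynomially bounded data and inverse-polynomial additive error.

**Key Ideas.**

- Let $\tau=\alpha_{\min}-1$, and suppose that $Q$ and $P$ are two critical points. A tangent inequality at $Q$ in the variable $Q^{-\tau}$ bounds $\operatorname{Tr}[Q^{\tau+1}P^{-\tau}]$ from above. A tangent inequality at $P$ in the variable $P^{\tau+1}$ bounds the same trace from below. The second is available when $\alpha_{\max}\le\alpha_{\min}+1$, and together they force $Q=P$.
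- The first inequality rests on operator convexity, which can fail when $\alpha_{\min}<2$. We replace it by a kernel construction that serves all orders in an interval of length one.
- Beyond the threshold, the high-order terms can rotate an eigenvector of $Q$ with a small eigenvalue at almost no cost in the low-order terms. They then approximately count the linear equations that this eigenvector violates.

## 2 Related Work

### 2.1 Petz-Augustin Mean

**Common Order.** Mosonyi and Ogawa (2021) and Cheng et al. (2022) study the mean and its fixed-point characterization. Cheng and Nakiboğlu (2024) give a dual formulation, whose mixed-order analogue we use in Appendix B. Chu et al. (2025, Theorem 5.1) prove linear convergence in the Thompson metric. Subsequent algorithms for the capacity (Chu et al., 2026; Chu and Li, 2026) and for the doubly minimized Petz-Rényi mutual information (Burri, 2025) also involve a single order.

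**Mixed Orders.** Commuting instances arise in Fisher markets (Cheung et al., 2020; Chu et al., 2025, Theorem 7.1) and in aggregation by inhomogeneous prediction markets (Storkey et al., 2012). The barycentric Rényi divergences of Mosonyi et al. (2022) assign a different quantum relative entropy to each input, but they optimize over the first argument.

Since $D_\alpha(A\|\cdot)$ is convex for $\alpha\le2$ (Mosonyi and Ogawa, 2021, Section III B), problem (1) is convex when $\alpha_{\max}\le2$. We know of no earlier uniqueness, convergence, or hardness result for non-commuting states with unequal orders and $\alpha_{\max}>2$.

### 2.2 Techniques

The two kernels in Lemma 3.1 are classical. The first appears in Bhatia and Parthasarathy (2000), and the second expresses the operator concavity of fractional powers. Pairing a convex coordinate with a concave one is related to operator log-convexity (Ando and Hiai, 2011). The certificate in Lemma 4.3 has the form of the optimality conditions of Holevo (1973) and Yuen et al. (1975).

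Inequality (8) is a relative smoothness property (Lu et al., 2018). Chu et al. (2025, Lemma 6.3) prove such a property for a common order in $[1/2,1)$. Our closed-form iteration is a concave-convex procedure (Yuille and Rangarajan, 2003). Our reduction passes through the minimization of unsatisfied linear equations, a problem studied by Amaldi and Kann (1998).

## 3 Preliminaries

### 3.1 Notations

We write $\mathcal B_{d,++}$ for the positive definite matrices, $\le$ for the Löwner order, $\circ$ for the entrywise product, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. We abbreviate

$$t_j:=\alpha_j-1,\qquad D_j(Q):=D_{\alpha_j}(A_j\|Q),\qquad \varphi(x):=e^x-1-x.$$

For positive vectors, $\mathrm{KL}(g'\|g):=\sum_j\big(g'[j]\log(g'[j]/g[j])-g'[j]+g[j]\big)$.

We use the following standard facts.

- For states $A$ and $Q$, the divergence $D_\alpha(A\|Q)$ is nonnegative, nondecreasing in $\alpha$, and lower semicontinuous in $Q$ (Tomamichel, 2016; Mosonyi and Ogawa, 2021). In particular, a mean exists.
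- The power $x^r$ is operator convex for $r\in[-1,0]\cup[1,2]$ and operator concave for $r\in[0,1]$. In an eigenbasis, the derivative of a matrix function is the entrywise product with its divided differences (Bhatia, 1997, Chapter V).
- A positive function on a convex cone that is homogeneous of degree one is convex if its sublevel sets are convex. It is concave if its superlevel sets are convex.

### 3.2 Unconstrained Formulation

For $g\in\mathbb R^n_{++}$ and $Q\in\mathcal B_{d,++}$, define

$$\mathcal F_g(Q):=\sum_jg[j]D_j(Q)+\operatorname{Tr}Q. \tag{3}$$

Since $D_j(\lambda Q)=D_j(Q)-\log\lambda$, every critical point of $\mathcal F_g$ has trace $\sum_jg[j]$. Also,

$$\mathcal F_w(Q)\ge F(Q/\operatorname{Tr}Q)+1, \tag{4}$$

with equality exactly when $\operatorname{Tr}Q=1$.

Suppose that all orders exceed $1$. Then the sublevel sets of $\mathcal F_g$ are compact subsets of $\mathcal B_{d,++}$. They are bounded because $D_j(Q)\ge-\log\operatorname{Tr}Q$. They stay away from the singular matrices because $\sum_jA_j>0$ makes $\max_jD_j(Q)$ diverge there. Hence, the means are exactly the minimizers of $\mathcal F_w$.

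### 3.3 Positive Semidefinite Kernels

A real symmetric kernel $K(x,y)$ on $\mathbb R$ is *positive semidefinite* (PSD) if every matrix $(K(x_i,x_l))_{i,l}$ is. Sums and products of PSD kernels are PSD. We write

$$s=\frac{x+y}2,\qquad u=\frac{x-y}2,\qquad \sigma_{b,b'}=\frac{\sinh(bu)}{\sinh(b'u)},$$

with all ratios extended continuously to $u=0$.

**Lemma 3.1.** *The kernel $\sigma_{b,b'}$ is PSD for $0\le b\le b'$ with $b'>0$. For $r_0\le r_1\le r_2$ with $r_0<r_2$, the following kernel is also PSD:*

$$G_{r_0,r_1,r_2}:=\sigma_{r_2-r_1,\,r_2-r_0}\,e^{r_0s}+\sigma_{r_1-r_0,\,r_2-r_0}\,e^{r_2s}-e^{r_1s}.$$

*Proof.* After removing the rank-one factor $e^{r_0s}$ and rescaling $x$ and $y$, it suffices to treat $\sigma_{\theta,1}$ and $G_{0,\theta,1}$. The cases $\theta\in\{0,1\}$ are trivial. For $\theta\in(0,1)$, put $p=e^x$, $q=e^y$, and $c_\theta=\sin(\pi\theta)/\pi$. The representation

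$$p^\theta=c_\theta\int_0^\infty\frac{p}{p+\lambda}\,\lambda^{\theta-1}\,d\lambda \tag{5}$$

gives

$$\sigma_{\theta,1}=(pq)^{(1-\theta)/2}c_\theta\int_0^\infty\frac{\lambda^\theta\,d\lambda}{(p+\lambda)(q+\lambda)},\qquad \sigma_{1-\theta,1}=(pq)^{1-\theta/2}c_\theta\int_0^\infty\frac{\lambda^{\theta-1}\,d\lambda}{(p+\lambda)(q+\lambda)}.$$

The first formula shows that $\sigma_{\theta,1}$ is PSD. Next, let $X_p(\lambda)=p(1+\lambda)/(p+\lambda)$. Under the probability density $c_\theta\lambda^{\theta-1}/(1+\lambda)$, its expectation is $p^\theta$. The two formulas give

$$e^{\theta s}G_{0,\theta,1}=\mathbb E[X_pX_q]-\mathbb E[X_p]\,\mathbb E[X_q],$$

which is a covariance kernel. ∎

## 4 Uniqueness of the Mean

In Sections 4 and 5, we assume that

$$1<\alpha_{\min}\le\alpha_{\max}\le\alpha_{\min}+1. \tag{6}$$

Set $\tau=\alpha_{\min}-1$, $T=\tau+1$, and $\mu=\min\{1/\tau,\,2/T\}$. Then every $t_j$ lies in $[\tau,T]$, and $\mu T>1$. Define

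$$r(q,z):=q^Tz^{-\tau}-Tq+\tau z,\qquad R(Q,P):=\operatorname{Tr}[Q^TP^{-\tau}]-T\operatorname{Tr}Q+\tau\operatorname{Tr}P.$$

We have $r(q,z)\ge\tau\big(q\log(q/z)-q+z\big)\ge\tau(\sqrt q-\sqrt z)^2$. Expanding in eigenbases of $Q$ and $P$ gives

$$R(Q,P)\ge\tau\|Q^{1/2}-P^{1/2}\|_{\mathrm F}^2. \tag{7}$$

**Theorem 4.1.** *Assume (6). For every $g\in\mathbb R^n_{++}$, the function $\mathcal F_g$ has exactly one critical point $Q(g)$. This point is the global minimizer, and the Hessian there is positive definite. Moreover,*

$$\mathcal F_{g'}(Q(g))-\min\mathcal F_{g'}\le\frac1c\,\mathrm{KL}(g'\|g),\qquad\forall g,g'\in\mathbb R^n_{++}, \tag{8}$$

*where $c=T/3$ if $\alpha_{\min}<2<\alpha_{\max}$, and $c=1$ otherwise.*

**Roadmap.** Section 4.1 constructs one kernel that works for all $t\in[\tau,T]$. Section 4.2 turns it into an operator inequality at critical points. Section 4.3 derives the tangent inequalities, and Section 4.4 combines them.

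### 4.1 A Kernel Shared by All Orders

**Lemma 4.2.** *Define*

$$\Lambda(x,y):=\begin{cases}\dfrac{u}{\sinh(\tau u)}\big(e^{\tau s}-\cosh(\tau u)\big),&\tau\ge1,\\[2ex] \dfrac{u}{\sinh(Tu)}\big(2e^{\tau s}\cosh u-e^{(\tau-1)s}-\cosh(Tu)\big),&\tau<1.\end{cases}$$

*Then, for every $t\in[\tau,T]$, the following kernel is PSD:*

$$K_t:=e^{ts}-\cosh(tu)-\frac{\sinh(tu)}{u}\,\Lambda.$$

*Proof.* Let $k_t(x)=e^{tx/2}-e^{(\tau-t/2)x}$, so that

$$k_t(x)k_t(y)=e^{ts}+e^{(2\tau-t)s}-2e^{\tau s}\cosh((t-\tau)u).$$

It suffices to show that $E_t:=K_t-k_t(x)k_t(y)$ is PSD. The function $h_t:=E_t+e^{(2\tau-t)s}$ satisfies $\partial_t^2h_t=u^2h_t$. Since $T-\tau=1$, it follows that $h_t=\sigma_{T-t,1}h_\tau+\sigma_{t-\tau,1}h_T$. Equivalently,

$$E_t=\sigma_{T-t,1}E_\tau+\sigma_{t-\tau,1}E_T+G_{\tau-1,\,2\tau-t,\,\tau}.$$

By Lemma 3.1, only the endpoints $E_\tau$ and $E_T$ remain to be checked. We use $k_\tau=0$ and the identities

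$$2\cosh u\sinh(\tau u)=\sinh(Tu)+\sinh((\tau-1)u),$$

$$\sinh(Tu)\cosh(\tau u)-\cosh(Tu)\sinh(\tau u)=\sinh u.$$

If $\tau\ge1$, then $E_\tau=0$ and

$$E_T=\sigma_{1,\tau}+\sigma_{\tau-1,\tau}e^{\tau s}-e^{(\tau-1)s}=G_{0,\tau-1,\tau}.$$

If $\tau<1$, then $E_T=0$ and

$$E_\tau=\sigma_{1-\tau,T}e^{\tau s}+\sigma_{\tau,T}e^{(\tau-1)s}-\sigma_{1,T}=\sigma_{1,T}\,G_{\tau-1,0,\tau}.$$

These kernels are PSD by Lemma 3.1. ∎

### 4.2 An Optimality Certificate

For matrices $C_1,\dots,C_n\ge0$, define

$$M(P):=\operatorname{Tr}P+\sum_j\frac{\operatorname{Tr}[C_jP^{-t_j}]}{t_j},\qquad W(z):=zI+\sum_j\frac{z^{-t_j}}{t_j}\,C_j. \tag{9}$$

If $P=\sum_lp_l\xi_l\xi_l^*$ is an eigendecomposition, then $M(P)=\sum_l\xi_l^*W(p_l)\xi_l$.

**Lemma 4.3.** *Let $Q\in\mathcal B_{d,++}$ be a critical point of $M$. Then*

$$M(P)-M(Q)\ge\mu R(Q,P),\qquad\forall P\in\mathcal B_{d,++}, \tag{10}$$

*and*

$$M(Q)=\max\{\operatorname{Tr}N:\ N=N^*,\ N\le W(z)\text{ for all }z>0\}. \tag{11}$$

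*The maximizer $N$ is unique, and $\ker(W(z)-N)=\ker(Q-zI)$ for all $z>0$.*

*Proof.* Take

$$N=Q+\sum_j\frac{C_jQ^{-t_j}+Q^{-t_j}C_j}{2t_j},$$

so that $\operatorname{Tr}N=M(Q)$. We claim that

$$W(z)-N\ge\mu\,r(Q,z),\qquad\forall z>0. \tag{12}$$

Work in a basis where $Q=\operatorname{Diag}(q_i)$, and put $\hat C_j=Q^{-t_j/2}C_jQ^{-t_j/2}\ge0$. Fix $z$ and let $x_i=\log(q_i/z)$. In entry $(i,l)$ of a matrix, $s$ and $u$ are evaluated at $(x_i,x_l)$. The condition $\nabla M(Q)=0$ reads

$$\sum_j\frac{C_j[i,l]}{t_j}\cdot\frac{q_i^{-t_j}-q_l^{-t_j}}{q_l-q_i}=I[i,l],\qquad\text{that is,}\qquad\sum_j\hat C_j[i,l]\,\frac{\sinh(t_ju)}{t_ju}=Q[i,l].$$

Entry $(i,l)$ of $W(z)-N-zI+Q$ is $\sum_jt_j^{-1}\hat C_j[i,l]\big(e^{t_js}-\cosh(t_ju)\big)$. Because $\Lambda$ does not depend on $j$, the last display gives

$$W(z)-N=\sum_j\frac1{t_j}\,\hat C_j\circ\big(K_{t_j}(x_i,x_l)\big)_{i,l}+\operatorname{Diag}\big(z-q_i+q_i\Lambda(x_i,x_i)\big).$$

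The sum over $j$ is positive semidefinite by Lemma 4.2 and the Schur product theorem. If $\tau\ge1$, the diagonal entries of the last matrix equal $r(q_i,z)/\tau$. If $\tau<1$, they equal

$$z-q_i+\frac{2q_i^Tz^{-\tau}-q_i^\tau z^{1-\tau}-q_i}{T}\ge\frac2T\,r(q_i,z),$$

where we used $q_i^\tau z^{1-\tau}\le\tau q_i+(1-\tau)z$. This proves (12).

To obtain (10), apply (12) with $z=p_l$ to each eigenvector $\xi_l$ of $P$, and sum over $l$.

For (11), let $N'$ be feasible, and let $e_i$ be the basis vectors. Then

$$M(Q)-\operatorname{Tr}N'=\sum_ie_i^*(W(q_i)-N')e_i\ge0.$$

Equality holds exactly when $N'e_i=W(q_i)e_i$ for all $i$, which determines $N'$. By (12), $N$ is feasible, so it is the unique maximizer. The equality condition also gives $\ker(Q-zI)\subseteq\ker(W(z)-N)$, and (12) gives the reverse inclusion. ∎

### 4.3 Tangent Inequalities

**Lemma 4.4.** *Let $Q$ be a critical point of $\mathcal F_g$, and let $P\in\mathcal B_{d,++}$. Put $\delta_j=D_j(P)-D_j(Q)$ and $\Delta=\mathcal F_g(P)-\mathcal F_g(Q)$. Then*

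$$\mu R(Q,P)\le\Delta+\sum_jg[j]\,\frac{\varphi(t_j\delta_j)}{t_j}, \tag{13}$$

$$\sum_jg[j]\,\varphi(-T\delta_j)\le R(P,Q)+T\Delta. \tag{14}$$

*In addition,*

$$R(Q,P)\le\tau\Delta+\sum_jg[j]\,\varphi(\tau\delta_j)\qquad\text{if }\alpha_{\min}\ge2, \tag{15}$$

$$\sum_jg[j]\,\varphi(-\delta_j)\le\Delta\qquad\text{if }\alpha_{\max}\le2. \tag{16}$$

*Proof.* Take $C_j=g[j]A_j^{\alpha_j}/\operatorname{Tr}[A_j^{\alpha_j}Q^{-t_j}]$ in (9). Then $\nabla M(Q)=\nabla\mathcal F_g(Q)=0$, and $M(P)-M(Q)$ equals the right-hand side of (13). Hence, (13) follows from (10).

For $b\ne0$ and $Z\in\mathcal B_{d,++}$, define

$$\psi_b(Z):=\sum_jg[j]\exp\big(-b\,[D_j(Z^{1/b})-D_j(Q)]\big).$$

Its $j$th term is a positive multiple of $\operatorname{Tr}[A_j^{\alpha_j}Z^{-t_j/b}]^{-b/t_j}$, which is homogeneous of degree one. By the facts in Section 3.1, $\psi_b$ is concave if all $t_j/b\in(0,1]$, and it is convex if all $-t_j/b\in[1,2]$.

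Since $Q$ is critical, the gradient of $\psi_b$ at $Z=Q^b$ equals that of $b\operatorname{Tr}Z^{1/b}$, namely $Q^{1-b}$. By homogeneity, the tangent plane there is $Z\mapsto\operatorname{Tr}[Q^{1-b}Z]$. Therefore,

- $\psi_b(P^b)\le\operatorname{Tr}[Q^{1-b}P^b]$ for $b=T$, and also for $b=1$ if $\alpha_{\max}\le2$;
- $\psi_b(P^b)\ge\operatorname{Tr}[Q^{1-b}P^b]$ for $b=-\tau$ if $\alpha_{\min}\ge2$, since then $T\le2\tau$.

Finally, $\operatorname{Tr}Q=\sum_jg[j]$ gives

$$\psi_b(P^b)=\sum_jg[j]\,\varphi(-b\delta_j)-b\Delta+b\operatorname{Tr}P+(1-b)\operatorname{Tr}Q.$$

Substituting $b=T$, $b=-\tau$, and $b=1$ yields (14), (15), and (16), respectively. ∎

### 4.4 Proof of Theorem 4.1

*Uniqueness.* A minimizer exists by Section 3.2. Suppose that $Q$ and $P$ are both critical. Exchanging their roles in (14) gives

$$\sum_jg[j]\varphi(T\delta_j)\le R(Q,P)-T\Delta.$$

The function $t\mapsto\varphi(t\delta)/t$ is nondecreasing on $(0,\infty)$, because $\varphi$ is convex and $\varphi(0)=0$. Hence, (13) gives

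$$\mu T\,R(Q,P)\le T\Delta+\sum_jg[j]\varphi(T\delta_j)\le R(Q,P).$$

Since $\mu T>1$, we get $R(Q,P)=0$, and so $Q=P$ by (7).

*Hessian.* Let $Q=Q(g)$ and $P=Q+\varepsilon X$, with $X\neq0$ Hermitian. Write

$$\Delta=\tfrac12\varepsilon^2\mathcal H+o(\varepsilon^2),\qquad\delta_j=\varepsilon\ell_j+o(\varepsilon),\qquad\mathcal L=\sum_jg[j]\ell_j^2.$$

The function $R$ is smooth, nonnegative, and zero when its arguments agree. Hence, $R(Q,P)$ and $R(P,Q)$ have the same leading term $\frac12\varepsilon^2\mathcal R$, and $\mathcal R>0$ by (7). Expanding (13) and (14) gives

$$\mu\mathcal R\le\mathcal H+T\mathcal L,\qquad T^2\mathcal L\le\mathcal R+T\mathcal H. \tag{17}$$

Thus, $(\mu T-1)\mathcal R\le2T\mathcal H$, and the Hessian is positive definite.

We next show that $\mathcal H\ge c\mathcal L$.

- If $\alpha_{\max}\le2$, then (16) gives $\mathcal L\le\mathcal H$.
- If $\alpha_{\min}\ge2$, then (15) and (17) give $T^2\mathcal L-T\mathcal H\le\mathcal R\le\tau^2\mathcal L+\tau\mathcal H$. Since $T^2-\tau^2=T+\tau$, we again get $\mathcal L\le\mathcal H$.
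- Otherwise, $\mu=2/T$, and eliminating $\mathcal R$ from (17) gives $T\mathcal L\le3\mathcal H$.

*Relative smoothness.* By the implicit function theorem, $Q(g)$ and $V(g):=\min\mathcal F_g$ are smooth in $g$, and $\nabla V(g)[j]=D_j(Q(g))$. Regard $\mathcal H$ and the $\ell_j$ as functions of $X$. For $v\in\mathbb R^n$, differentiating the optimality condition gives

$$-\langle v,\nabla^2V(g)v\rangle=\max_X\Big(2\sum_jv[j]\ell_j-\mathcal H\Big)\le\frac1c\sum_j\frac{v[j]^2}{g[j]}.$$

Hence, $V(g)+c^{-1}\langle g,\log g\rangle$ is convex. Its tangent inequality at $g$ is (8), because $V(g)+\langle\nabla V(g),g'-g\rangle=\mathcal F_{g'}(Q(g))$. ∎

## 5 Computing the Mean

### 5.1 Iteration Rule

For $v\in\mathbb R^n$, let $M_v$ be the function (9) with $C_j=w[j]e^{-t_jv[j]}A_j^{\alpha_j}$. Then

$$M_v(P)=\mathcal F_w(P)+\sum_j\frac{w[j]}{t_j}\,\varphi\big(t_j(D_j(P)-v[j])\big)+\sum_jw[j]\Big(\frac1{t_j}-v[j]\Big). \tag{18}$$

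In particular, $M_v$ attains its minimum, and the minimizer is unique by Lemma 4.3. The iteration is as follows.

- Start from $Q_1=I/d$.
- For $k\ge1$, set $v_k[j]=D_j(Q_k)$, compute
$$Q_{k+1}=\arg\min_{P\in\mathcal B_{d,++}}M_{v_k}(P), \tag{19}$$
and output $Q_{k+1}/\operatorname{Tr}Q_{k+1}$.

By Lemma 4.3, each step amounts to solving the convex program (11). The eigenspaces of $Q_{k+1}$ are the nonzero kernels of $W(z)-N$, and the corresponding values of $z$ are its eigenvalues. For a common order $\alpha$, the solution is $Q_{k+1}=(\sum_jC_j)^{1/\alpha}$, which is the rule of Chu et al. (2025).

### 5.2 Convergence Analysis

**Theorem 5.1.** *Assume (6). Let $\rho=3/4$ if $\alpha_{\min}<2<\alpha_{\max}$, and let $\rho=1-1/\alpha_{\max}$ otherwise. The iterates of (19) satisfy*

$$F\Big(\frac{Q_{k+1}}{\operatorname{Tr}Q_{k+1}}\Big)-F_\star\le\rho^k\log d,\qquad\big\|Q_{k+1}^{1/2}-Q_\star^{1/2}\big\|_{\mathrm F}\le\frac{\sqrt{\rho^k\log d}}{(1-\sqrt\rho)\sqrt{\mu\tau}}.$$

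*Proof.* Put $\varepsilon_k=\mathcal F_w(Q_k)-\min\mathcal F_w$ and $\hat t=\alpha_{\max}-1$. Define

$$\delta_j=D_j(Q_{k+1})-D_j(Q_k),\qquad g[j]=w[j]e^{t_j\delta_j}.$$

The gradients of $M_{v_k}$ and $\mathcal F_g$ agree at $Q_{k+1}$, so $Q_{k+1}=Q(g)$. Hence, (8) gives

$$c\,\varepsilon_{k+1}\le\mathrm{KL}(w\|g)=\sum_jw[j]\varphi(t_j\delta_j).$$

On the other hand, (18) and (10) give

$$\varepsilon_k-\varepsilon_{k+1}-\sum_j\frac{w[j]}{t_j}\varphi(t_j\delta_j)=M_{v_k}(Q_k)-M_{v_k}(Q_{k+1})\ge\mu R(Q_{k+1},Q_k).$$

Combining the two displays, we obtain

$$\varepsilon_k\ge\Big(1+\frac c{\hat t}\Big)\varepsilon_{k+1}+\mu R(Q_{k+1},Q_k). \tag{20}$$

Since $\hat t\le T$, we have $\hat t/(\hat t+c)\le\rho$. Also, $\varepsilon_1\le F(I/d)\le\log d$. Thus, $\varepsilon_{k+1}\le\rho^k\log d$, and the first claim follows from (4).

Compactness of the sublevel sets and uniqueness of the minimizer give $Q_k\to Q_\star$. By (20) and (7),

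$$\|Q_{i+1}^{1/2}-Q_i^{1/2}\|_{\mathrm F}\le\sqrt{\varepsilon_i/(\mu\tau)}.$$

Summing over $i\ge k+1$ proves the second claim. ∎

**Remark 5.1.** The ratio $1-1/\alpha_{\max}$ matches the one in both special cases treated by Chu et al. (2025). Their bounds also hold in the Thompson metric. We do not prove a dimension-free bound in that metric for mixed orders.

### 5.3 A Closed-Form Rule

Let $\hat\alpha=\alpha_{\max}$ and $\hat t=\hat\alpha-1$. Given $Q=\operatorname{Diag}(q_i)$ in its eigenbasis, put $C_j=w[j]A_j^{\alpha_j}/\operatorname{Tr}[A_j^{\alpha_j}Q^{-t_j}]$ and update

$$Q_+=\Gamma^{1/\hat\alpha},\qquad\Gamma[i,l]=\sum_j\frac{\hat t}{t_j}\cdot\frac{q_i^{-t_j}-q_l^{-t_j}}{q_i^{-\hat t}-q_l^{-\hat t}}\;C_j[i,l], \tag{21}$$

with the ratios extended continuously to $q_i=q_l$. After the powers $A_j^{\alpha_j}$ are stored, a step takes $O(nd^2+|\mathcal S|d^3)$ time, where $\mathcal S$ is the set of distinct orders.

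For a common order, (21) is again the quantum rule of Chu et al. (2025). For diagonal matrices, it is their synchronous price update $q_+[i]=q[i]\,x(q)[i]^{1/\hat\alpha}$, where $x(q)$ is the total demand.

**Theorem 5.2.** *Assume (6). From every positive definite initial point, the iterates of (21) converge to $Q_\star$. The error in $\mathcal F_w$ decreases linearly, with a ratio that depends on the instance and the initial point.*

*Proof.* Use the variable $Y=Q^{-\hat t}$. The function $\sum_jw[j]D_j(Y^{-1/\hat t})$ is concave, because $t_j/\hat t\in(0,1]$, and its gradient is $\Gamma/\hat t$.

We first check that $\Gamma>0$. By (5), the $j$th summand of $\Gamma$ is either $C_j$ or a positive multiple of

$$\int_0^\infty(Y+\lambda I)^{-1}C_j(Y+\lambda I)^{-1}\lambda^{t_j/\hat t}\,d\lambda.$$

Letting $\lambda\to\infty$ shows that a vector in its kernel lies in $\ker C_j$. Since $\sum_jC_j>0$, we get $\Gamma>0$.

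Concavity, followed by (7) with $\hat t$ in place of $\tau$, gives

$$\mathcal F_w(Q)-\mathcal F_w(Q_+)\ge\operatorname{Tr}[Q-Q_+]+\frac1{\hat t}\operatorname{Tr}\big[Q_+^{\hat\alpha}(Q^{-\hat t}-Q_+^{-\hat t})\big]\ge\|Q_+^{1/2}-Q^{1/2}\|_{\mathrm F}^2.$$

The iterates therefore stay in a compact sublevel set. On this set, $\mathcal F_w-\min\mathcal F_w$ is at most a constant times $\|\nabla_Y\mathcal F_w\|_{\mathrm F}^2$. Near $Q_\star$, this follows from the positive definite Hessian. Elsewhere, it follows from the absence of other critical points.

Finally, $\nabla_Y\mathcal F_w=(Q_+^{\hat\alpha}-Q^{\hat\alpha})/\hat t$. On the same set, its norm is at most a constant times $\|Q_+^{1/2}-Q^{1/2}\|_{\mathrm F}$. Each step thus removes a fixed fraction of the error. ∎

## 6 Failure beyond the Threshold

In this section, $\mathcal S$ is not narrow. It then contains orders $\alpha$ and $\beta$ with $\beta>\max\{2,\alpha+1\}$, and we use only these two. Put $b=\beta-1$.

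### 6.1 Non-Uniqueness

**Theorem 6.1.** *There is an instance with one pure qubit state of order $\alpha$ and two of order $\beta$ that has at least two means.*

*Proof.* Let $\eta>0$ be small, and put $\kappa=(1-\eta)/\eta$. The state of order $\alpha$ lies along $(1,0)$ and has weight $1-4\eta/3$. The states of order $\beta$ lie along $(1,\pm\sqrt3\,\kappa^{-b/2})$ and have weight $2\eta/3$ each.

On diagonal matrices, up to an additive constant,

$$\mathcal F_w(\operatorname{Diag}(q_1,q_2))=-\Big(1-\frac{4\eta}3\Big)\log q_1+\frac{4\eta}{3b}\log\big(q_1^{-b}+3\kappa^{-b}q_2^{-b}\big)+q_1+q_2.$$

This function is convex, and its gradient vanishes at $(1-\eta,\eta)$. Hence, $Q_0=\operatorname{Diag}(1-\eta,\eta)$ minimizes $F$ among diagonal states.

Let $Q_\theta$ be $Q_0$ with its eigenvectors rotated by the angle $\theta$. Up to factors independent of $\theta$, the traces in the three divergences are

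$$\cos^2\theta+\kappa^{\alpha-1}\sin^2\theta\qquad\text{and}\qquad\big(\cos\theta\pm\sqrt3\,\kappa^{-b/2}\sin\theta\big)^2+\big(\kappa^{b/2}\sin\theta\mp\sqrt3\cos\theta\big)^2.$$

Expanding their logarithms gives

$$F(Q_\theta)-F(Q_0)=\left[\Big(1-\frac{4\eta}3\Big)\frac{\kappa^{\alpha-1}-1}{\alpha-1}-\frac{\eta}{6b}\big(\kappa^b+2-3\kappa^{-b}\big)\right]\theta^2+o(\theta^2).$$

As $\eta\to0$, the first term in the bracket is $O(\eta^{-\max\{\alpha-1,0\}})$, while the second has order $\eta^{-(\beta-2)}$. Since $\beta-2>\max\{\alpha-1,0\}$, the bracket is negative for small $\eta$. No mean is then diagonal.

The function $F$ is invariant under conjugation by $\operatorname{Diag}(1,-1)$. This conjugation therefore maps each mean to a different mean. ∎

For instance, $\alpha=2$, $\beta=4$, and $\eta=1/20$ make the bracket approximately $16.80-19.06$.

### 6.2 NP-Hardness

**Theorem 6.2.** *There is a constant $\varepsilon_0>0$ such that approximating $F_\star$ within a factor $1+\varepsilon_0$ is NP-hard. This holds even when all weights and matrix entries are ratios of polynomially bounded integers and $F_\star$ is at least inverse polynomial.*

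*Proof.* There is a constant $\varepsilon_1>0$ such that it is NP-hard to estimate the maximum cut of a graph with edge set $\mathcal E$ within $\varepsilon_1|\mathcal E|$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). Take such a graph on $m\ge2$ vertices, none of them isolated.

*Construction.* Fix a rational $a>0$ with $\alpha\le a+1<b$. Let $K$ be a large integer constant such that $K(a+1)/2$ is an integer, and set

$$\eta=m^{-K},\qquad\gamma=\eta^{(a+1)/2},\qquad L=\log(1/\eta),\qquad\lambda=1-\frac{a+1}{b}\in(0,1).$$

The constants in $O(\cdot)$ below depend only on $\alpha$, $\beta$, and $a$.

Work in $\mathbb C^{m+1}$ with basis $e_0,\dots,e_m$, and let $\Pi=I-e_0e_0^*$. The state $A_0=\Pi/m$ has order $\alpha$ and weight $1-\eta$. For each edge $\{i,l\}$, add five pure states of order $\beta$, along the vectors

$$e_i+\gamma e_0,\qquad e_i-\gamma e_0,\qquad e_l+\gamma e_0,\qquad e_l-\gamma e_0,\qquad e_i+e_l.$$

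Each has weight $\eta/n'$, where $n'=5|\mathcal E|$. These vectors span the space, and the data have the stated form.

Let $n_\star$ be $3|\mathcal E|$ minus the maximum cut. We will prove that

$$\frac{F_\star}{\eta\lambda L}=\frac{n_\star}{n'}+O\Big(\frac{\log K}{K}\Big). \tag{22}$$

Since $n_\star/n'\in[2/5,3/5]$, the theorem follows by taking $K$ large and $\varepsilon_0$ small.

*Upper bound.* Let $x\in\{\pm1\}^m$ describe a maximum cut. Let $z$ be the unit vector along $e_0+\gamma\sum_ix[i]e_i$, and take

$$Q=\frac{1-\eta}{m}(I-zz^*)+\eta zz^*.$$

Since $z^*\Pi z\le m\gamma^2$, we have

$$\operatorname{Tr}[A_0^{1+a}Q^{-a}]\le(1-\eta)^{-a}+\eta^{-a}\gamma^2=(1-\eta)^{-a}+\eta.$$

Hence, $D_\alpha(A_0\|Q)\le D_{1+a}(A_0\|Q)=O(\eta)$.

For a pure state with unit vector $\psi$, we have $\psi^*Q^{-b}\psi\le(2m)^b+\eta^{-b}|\psi^*z|^2$. A cut edge contributes two states that are not orthogonal to $z$, and an uncut edge contributes three. There are thus $n_\star$ such states. Each satisfies $|\psi^*z|^2\le4\gamma^2$, so its divergence is at most $\lambda L+O(\log m)$. Every other pure state has divergence at most $\log(2m)$. Therefore,

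$$F_\star\le\eta\Big(\frac{n_\star}{n'}\lambda L+O(\log m)\Big).$$

*Lower bound.* Let $Q$ be a mean. It is positive definite because the pure states span the space and $\beta>1$. For large $K$, the upper bound gives $F(Q)\le2\eta L$. All divergences are nonnegative, so $D_\alpha(A_0\|Q)\le4\eta L$.

Let $(q_i,z_i)$ be the eigenpairs of $Q$, and let $(q,z)$ be one with the smallest eigenvalue. Define

$$h=\min\{\alpha,1/2\},\qquad\nu_i=z_i^*\Pi z_i,\qquad\chi(y)=h+(1-h)y-y^{1-h}\ge0.$$

Using $\sum_i\nu_i=m$ and $\sum_i\nu_iq_i=1-e_0^*Qe_0\le1-q$, we obtain

$$\operatorname{Tr}[A_0^hQ^{1-h}]=\frac1m\sum_i\nu_i(mq_i)^{1-h}\le1-(1-h)q-\frac{z^*\Pi z}{m}\,\chi(mq).$$

Since $-\log y\ge1-y$, it follows that

$$4\eta L\ge D_\alpha(A_0\|Q)\ge D_h(A_0\|Q)\ge q+\frac{z^*\Pi z}{m}\,\chi(mq).$$

Thus, $q\le4\eta L$. As $K\to\infty$, the quantity $m\eta L$ tends to zero uniformly in $m$. For large $K$, we therefore have $\chi(mq)\ge h/2$, and then $z^*\Pi z\le1/2$. This means that $|z[0]|^2\ge1/2$.

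Put $\theta_i=z[i]/(\gamma z[0])$. The five vectors of an edge have inner products with $z$ equal to $\gamma z[0]$ times

$$\theta_i+1,\qquad\theta_i-1,\qquad\theta_l+1,\qquad\theta_l-1,\qquad\theta_i+\theta_l.$$

Call a state *violated* if its number in this list has modulus at least $1/2$. Every edge has at least two violated states. If it has exactly two, then $\theta_i$ and $\theta_l$ lie within $1/2$ of $\pm1$, with opposite signs. The signs of the real parts of the $\theta_i$ thus define a cut containing every such edge. Hence, at least $n_\star$ states are violated.

A violated state with unit vector $\psi$ satisfies $|\psi^*z|^2\ge\gamma^2/16$. Its divergence is therefore at least

$$\frac1b\log\frac{\gamma^2}{16\,q^b}\ge\lambda L-\log L-O(1).$$

Summing over the violated states and using $L=K\log m$ proves (22). ∎

**Remark 6.1.** Both failures require non-commutativity. If all $A_j$ are diagonal, Jensen's inequality shows that replacing $Q$ by its diagonal does not increase any $D_j(Q)$. The remaining problem is the convex program of the Fisher market, for every choice of orders.

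## A Proof of Uniqueness for Orders at Most Two

A narrow set of orders satisfies either (6) or $\alpha_{\max}\le2$. Theorem 4.1 covers the first case, so assume the second. Then every $D_j$ is convex.

Suppose that there are two means. The set of means then contains a segment $\{Q+yX:|y|\le1\}$ with $X\ne0$. After shortening the segment, we may assume that all its matrices have the same support, which contains the range of $X$. Let $Q^{+}$ be the pseudo-inverse of $Q$.

Each $D_j$ is affine on the segment, because their weighted sum is constant. Put $f_j(P)=\operatorname{Tr}[A_j^{\alpha_j}P^{-t_j}]$. By the homogeneity fact in Section 3.1, applied on the common support, $e^{-D_j}=f_j^{-1/t_j}$ is concave. The exponential of an affine function is concave only if it is constant. Hence, each $f_j$ is constant on the segment.

We claim that $XQ^+A_j=0$ for every $j$.

If $\alpha_j=2$, the second derivative of $f_j$ along the segment is $2\operatorname{Tr}[A_j^2Q^+XQ^+XQ^+]$. Its vanishing gives the claim.

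If $\alpha_j<2$, then (5) expresses differences of $f_j$ as integrals over $\lambda>0$, against a density of constant sign, of differences of the convex functions

$$y\mapsto\operatorname{Tr}\big[A_j^{\alpha_j}(Q+yX+\lambda I)^{-1}\big].$$

Since $f_j$ is constant, each of these functions is affine. Its second derivative at $y=0$ vanishes, so $X(Q+\lambda I)^{-1}A_j=0$. Letting $\lambda\to0$ gives the claim.

Summing over $j$ and using $\sum_jA_j>0$, we get $XQ^+=0$. Hence, $X=0$, a contradiction. ∎

## B Proof of the Polynomial-Time Claim in Theorem 1.1

Fix a narrow set of rational orders. The weights, and the real and imaginary parts of the matrix entries, are rational numbers given in binary. Fixed rational powers of positive semidefinite matrices can be approximated within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

We use the ellipsoid method in the following form (Grötschel et al., 1988, Section 4.3). Suppose that a convex body has known inscribed and circumscribed balls and a polynomial-time membership test. Suppose also that a convex function is at most exponentially large on an at least exponentially small neighborhood of the body, and can be approximated there in polynomial time. Then its minimum over the body can be approximated in time polynomial in the input length and $\log(1/\varepsilon)$.

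**The case $\alpha_{\max}\le2$.** The matrix $Q_\kappa=(1-\kappa)Q+\kappa I/d$ commutes with $Q$ and dominates $(1-\kappa)Q$. Hence, $F(Q_\kappa)\le F(Q)-\log(1-\kappa)$. It therefore suffices to minimize the convex function $F$ over the states $Q\ge\kappa I/d$, with $\kappa$ of order $\varepsilon$. We have $0\le F\le\log(2d/\kappa)$ on the larger set of states $Q\ge\kappa I/(2d)$, so the ellipsoid method applies.

**The case (6).** Let $\Phi(v)=\min_PM_v(P)$. By (18),

$$F_\star+1=\min_{v\in\mathbb R^n}\Big(\Phi(v)+\sum_jw[j]\Big(v[j]-\frac1{t_j}\Big)\Big), \tag{23}$$

and the minimum is attained at $v_\star[j]=D_j(Q_\star)$. We check three properties.

*The function $\Phi$ is convex.* Let $Q$ minimize $M_v$, and put $g[j]=w[j]e^{t_j(D_j(Q)-v[j])}$. Then $Q$ is critical for $\mathcal F_g$, so it minimizes $\mathcal F_g$ by Theorem 4.1. For all $v'$ and $P$, the inequality $e^x\ge1+x$ gives

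$$M_{v'}(P)\ge\Phi(v)+\mathcal F_g(P)-\mathcal F_g(Q)-\langle g,v'-v\rangle\ge\Phi(v)-\langle g,v'-v\rangle.$$

Thus, $\Phi$ has a subgradient at every point.

*The minimizer is bounded.* Apply (8) with $g=w$, and let $g'$ tend to the $j$th unit vector. Since $\inf_P(D_j(P)+\operatorname{Tr}P)=1$ and $c\ge1/3$, we obtain

$$0\le v_\star[j]\le3\log(1/w[j]).$$

We may therefore restrict (23) to a box of polynomial size. On a unit neighborhood of this box, $0\le\Phi(v)\le M_v(I)=d+O(1)$.

*The function $\Phi$ is computable.* Replace each $C_j$ by a rational matrix $\tilde C_j$ with $C_j\le\tilde C_j\le C_j+\varepsilon'I$. This does not decrease the minimum of (9). Evaluating at $Q+\kappa I$, where $Q$ is the original minimizer, shows that the increase is at most

$$d\kappa+\varepsilon'd\sum_j\frac{\kappa^{-t_j}}{t_j}.$$

Polynomially many bits therefore suffice. By Lemma 4.3, it remains to solve (11) for the perturbed function $\tilde W$.

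The optimal $N$ has positive trace and satisfies $N\le\tilde W(1)$. We may thus add the constraint $N\ge-(d\operatorname{Tr}\tilde W(1)+2)I$. The resulting convex body has an explicit outer radius and contains the unit ball around $-I$.

To test membership, substitute $z=\zeta^p$, where $p$ is a common denominator of the orders, and clear the negative powers of $\zeta$. Then $\tilde W(z)-N$ becomes a Hermitian matrix polynomial of bounded degree. It is positive semidefinite for all $\zeta>0$ exactly when the $d$ elementary symmetric functions of its eigenvalues are nonnegative for all $\zeta>0$. These functions are univariate rational polynomials. They can be computed by interpolation and tested with Sturm sequences in polynomial time.

One application of the ellipsoid method now evaluates $\Phi$, and a second solves (23). Together with Theorem 4.1, Appendix A, and Theorems 6.1 and 6.2, this completes the proof of Theorem 1.1. ∎
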